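# An Adaptive Terminal Fractional Method with Polylogarithmic Dependence on the Condition Number for Sparse, Diagonally Conditioned Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caputo fractional gradient descent with an adaptive terminal has been observed to mitigate the effect of the condition number $\kappa$. We show that its two ingredients, power-law averaging about a terminal and moving that terminal, can make the dependence on $\kappa$ polylogarithmic for a class of non-quadratic problems.

The objective is strongly convex with a Hessian of at most polynomial growth. It is a sum of convex $C^2$ terms in at most $k$ variables each, with $N$ variable occurrences in all. At each point, some diagonal scaling gives the Hessian a condition number at most $K$. This scaling is unknown and may change arbitrarily from point to point.

We give a randomized coordinate method that reaches expected relative accuracy $\varepsilon$ with $\tilde O(k^2N\sqrt K\log(1/\varepsilon))$ fractional evaluations of single terms, where $\tilde O$ hides powers of $\log(\kappa N)$. A fractional evaluation returns weighted averages of a term's partial derivatives and estimates of their spread. For polynomial terms of bounded degree and bounded $k$, the same bound holds for the total arithmetic cost. For general terms, a deterministic version uses ordinary gradients and $\tilde O(kNK\log(1/\varepsilon))$ operations.

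Sparsity is essential. Without it, methods based on derivatives of any order, Caputo gradients and line searches can need $\kappa^{\Omega(1)}$ iterations while $K=O(\log^2\kappa)$.

## 1. Introduction

Gradient descent (GD) is cheap per iteration, but its iteration count grows with the condition number $\kappa$. Diagonal scaling is the simplest remedy. If a positive definite matrix with $N$ nonzero entries has condition number $K$ after a given diagonal scaling, conjugate gradients minimize the associated quadratic in $O(N\sqrt K\log(1/\varepsilon))$ operations. For a non-quadratic function, the right scaling depends on the point and may be useless one step later.

Fractional calculus suggests using information from an interval instead of a point. Shin, Darbon and Karniadakis [1] introduced Caputo fractional gradient descent (CFGD), which averages each partial derivative between the iterate and a *terminal* $c$ with a power-law weight. For least squares with Hessian $A$, they proved that a fixed terminal leads to the Tikhonov solution with penalty $\gamma\sum_jA_{jj}(x_j-c_j)^2$. They asked whether the method can mitigate the dependence on $\kappa$, and found numerically that it does when the terminal follows the iterates.

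Aggarwal [2] proved rates for a variant of CFGD on non-quadratic functions, but they are at best those of GD. Outside fractional calculus, the guarantees we know for diagonal scaling restrict how the geometry varies. They assume one of the following:

- a single scaling for the whole space [3, 4, 5];
- a given splitting into a smooth part and a separable part [6];
- diagonal dominance with fixed weights [7];
- a known reference function [8, 9];
- a stable Hessian [10].

Dong et al. [11] minimize sums of low-dimensional convex terms with a nearly linear number of gradient calls and no conditioning assumption. Their method combines cutting planes with interior points, and the nearly linear bound concerns oracle calls, not running time.

Here we assume only that the Hessian is well conditioned after *some* diagonal scaling at each point separately. Our results are as follows.

- We introduce a power-law smoothing about a terminal. On quadratics it gives the Tikhonov penalty of [1]. For sums of convex terms, it has a stability property and a strengthened convexity inequality (Theorem 2.3).
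- With a fixed terminal, a coordinate method reaches the error of a wider smoothing up to a constant factor, at a cost that depends only logarithmically on the scales of the problem (Theorem 3.1).
- With an adaptive terminal and under Assumption 2.1, it converges linearly to the true minimizer. Each constant-factor reduction of the expected error costs $\tilde O(k^2N\sqrt K)$ fractional evaluations (Theorem 3.3). For polynomial terms of bounded degree and bounded $k$, this matches the conjugate gradient operation count up to logarithms (Corollary 3.4).
- Under the same assumption, a deterministic version with ordinary gradients costs $\tilde O(kNK)$ operations per reduction (Theorem 3.5).
- Without sparsity, no version of CFGD has an iteration bound polynomial in $K$ and $\log(\kappa d)$, where $d$ is the dimension. The same holds for Newton's method (Theorem 4.1).

To our knowledge, no nearly linear running time has been published under Assumption 2.1, even for constant $k$ and $K$. Our method keeps the terminal and the power-law averaging of CFGD, but changes both the kernel and the update.

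Several ingredients come from earlier work. The update has the form of accelerated coordinate descent [5, 6], with the logarithmic mirror map used in [8]. Allen-Zhu and Orecchia [12] combined such updates with smoothness under multiplicative changes to solve packing programs. Charging work to multiplicative changes of the variables is standard in that area [13]. Smoothing by random perturbation is treated in [14]. Inequality (D.1) is a coordinatewise analogue of $\delta$-monotonicity [15]. The lower bound adapts Nemirovski's construction [16].

Section 2 defines the problem and the method, Section 3 gives the convergence results, and Section 4 gives the lower bound. The proofs are in the appendices.

## 2. Problem Setup and Method

We minimize $f:\mathbb R^d\to\mathbb R$ from a non-optimal point $x^{(0)}$. Write $x^*$ for the minimizer and $f^*=f(x^*)$.

**Assumption 2.1.**

**(A1)** $f=\sum_{i=1}^m f_i$, where $f_i$ is convex, is $C^2$, and depends only on a nonempty set $S_i$ of at most $k\le d$ coordinates. Put $N=\sum_i|S_i|$.

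**(A2)** For every $x$ there is a positive diagonal matrix $D(x)$ with
$$D(x)\preceq\nabla^2f(x)\preceq K\,D(x).$$

**(A3)** For some $0<\mu\le L$ and some integer $\nu\ge0$,
$$\mu I\preceq\nabla^2f(x)\preceq L\,(1+\|x-x^*\|/\varrho)^\nu I,\qquad \varrho=\|\nabla f(x^{(0)})\|/\mu .$$

We set $\kappa=L/\mu$ and $\Lambda=\log(2\kappa N)$. The case $\nu=0$ is the usual smooth, strongly convex setting, and $\nu>0$ admits polynomials of higher degree. The methods are given $K,\mu,L,\nu$, but not $D(x)$.

*Example.* Condition (A2) survives sums with the same $K$, even if the diagonal matrices of the summands have zero entries. Consider
$$f(x)=\tfrac12\|W^\top x-b\|^2+\sum_i\|P_i(x_{S_i}-b_i)\|^4,$$
where the columns of $W$ are $k$-sparse and the $P_i$ are diagonal. If $WW^\top$ can be diagonally scaled to condition number $K_0$, then $K\le\max(K_0,3)$. This holds for all $P_i$ and $b_i$, and however the sets $S_i$ overlap.

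Absolute values and inequalities between vectors are componentwise, and $\odot$ is the componentwise product. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\nu$. Real arithmetic, elementary functions and uniform random numbers have unit cost.

### 2.1. Fractional Smoothing about a Terminal

Fix a terminal $c\in\mathbb R^d$. For $y=(y^+,y^-)\in\mathbb R^{2d}$, define
$$h_i(y)=f_i(c+y^+-y^-),\qquad h=\sum_i h_i .$$
Let $n_j\ge1$ be the number of terms that contain $y_j$, so that $\sum_{j=1}^{2d}n_j=2N$.

For an integer $p\ge4\nu+8$, let $T_1,\dots,T_{2d}$ be independent with density
$$\pi(t)=\frac{p(p+1)}{2p+1}\min\{t^{p-1},t^{-p-2}\},\qquad t>0 .$$
They have mean one. For $y>0$, put
$$F_i(y)=\mathbb E\,h_i(y\odot T),\qquad F=\sum_iF_i .$$
The function $F$ is convex, and $F\ge h$ by Jensen's inequality. For a quadratic with Hessian $A$,
$$F(y)=h(y)+\frac\gamma2\sum_{j=1}^dA_{jj}\big((y_j^+)^2+(y_j^-)^2\big),\qquad\gamma=\frac2{(p-1)(p+2)} .$$
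The infimum over all splittings $x-c=y^+-y^-$ is the Tikhonov functional of [1].

We use the partial derivatives of $F_i$ and their spreads:
$$\partial_jF_i(y)=\mathbb E\big[T_j\,\partial_jh_i(y\odot T)\big],\qquad
\Omega_{ij}(y)=\mathbb E\big[T_j\,|\partial_jh_i(y\odot T)-\partial_jF_i(y)|\big].$$
Write $\Omega_j=\sum_i\Omega_{ij}$. Each term has growth of degree at most $\nu+2$, so differentiation under the expectation is justified.

**Definition 2.2.** Fix $C_0\ge1$. A *fractional evaluation* of term $i$ at $y$ returns, for each variable $j$ of that term, the number $\partial_jF_i(y)$ and a number $\tilde\Omega_{ij}(y)\in[\Omega_{ij}(y),C_0\Omega_{ij}(y)]$.

For one positive variable $y=x-c$, the part $t<1$ of the derivative is a multiple of
$$(x-c)^{-p-1}\int_c^xf'(s)(s-c)^p\,ds .$$
This is the normalized Caputo integral with order $-p$ and with the endpoints exchanged. The Caputo kernels of order in $(0,1)$ stop abruptly at $x$. Ours continues with a power tail, and part (a) of the next theorem uses that tail.

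### 2.2. Effect of the Smoothing

Call positive vectors $y,y'$ *$s$-close* if $|\log(y'_j/y_j)|\le s$ for all $j$. Set
$$\eta=\frac1{40C_0k(p+1)} .$$
Let $Z_j=\pm4k(|T_j-1|+T_j/p)$, with independent fair signs, and define a wider smoothing by
$$F^\sharp(z)=\max_{|z'-z|\le z/p}\mathbb E\,h\big(z'\odot(1+Z)\big).$$

**Theorem 2.3.** *Assume (A1) and (A3).*

*(a) If $y,y'$ are $s$-close with $s\le4\eta$, then*
$$|\partial_jF(y')-\partial_jF(y)|\le\frac s{16\eta}\,\Omega_j(y),\qquad\Omega_j(y')\le\tfrac32\,\Omega_j(y).$$

*(b) Let $y,z>0$ and $g=\nabla F(y)$. If $0\le G_j\le|g_j|+2C_0\Omega_j(y)$ for all $j$, then*
$$F(y)+\langle g,z-y\rangle+\eta\langle G,z\rangle\le F^\sharp(z).$$

*Proof.* See Appendix B. ∎

Part (a) says that $\Omega_j$ controls how often coordinate $j$ needs attention. Part (b) improves the convexity inequality by an amount proportional to the same quantity. This surplus will pay for the work.

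### 2.3. Fractional Coordinate Descent

A *stage* takes as input $c$, $p$, numbers $R,\Gamma>0$ and a work budget. It maintains an iterate $y$, an auxiliary point $w$, a clock $t$, and stored values $\hat y,\hat t$. Initially
$$y=w=\hat y=R\mathbf 1,\qquad t=\hat t=t_0:=N/\Gamma .$$
The stored values determine bounds $G_j$ and rates $\lambda_j$:
$$G_j=|\partial_jF(\hat y)|+\sum_i\tilde\Omega_{ij}(\hat y),\qquad
\lambda_j=w_j\Big(\frac{10G_j}{n_j}+\frac1{\eta\,\hat t\,\hat y_j}\Big).\tag{2.1}$$

One iteration has three steps.

1. **Average.** Put
$$\Delta=\Big(\frac1{\eta t}+\sum_j\lambda_j\Big)^{-1},\qquad t'=t+\Delta,\qquad y'=\frac{ty+\Delta w}{t'} .$$

2. **Update one coordinate.** Draw index $j$ with probability $\lambda_j\Delta$, and draw nothing with the remaining probability. If $j$ is drawn, compute $g_j=\partial_jF(y')$ and set
$$\frac1{w_j^{\rm new}}=\max\Big\{\frac1R,\ \frac1{w_j}+\frac{g_j+\eta G_j}{n_j\lambda_j}\Big\},\qquad
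y_j^{\rm new}=y_j'+\frac{w_j^{\rm new}-w_j}{t'\lambda_j}.\tag{2.2}$$
All other entries of $w$ and $y'$ are kept. The new clock is $t'$.

3. **Refresh.** Reset $\hat y_j=y_j$ wherever $|\log(y_j/\hat y_j)|>\eta$. If $t\ge2\hat t$, double $\hat t$ and record the point $c+y^+-y^-$ with its value of $f$.

A *unit of work* is one iteration or one evaluation of one term, fractional or ordinary. When the budget is used up, the stage returns the best point among $c$ and the recorded points. The *adaptive terminal method* starts with $c=x^{(0)}$ and takes the output of each stage as the next terminal.

Each unit of work needs $O(k\log 2N)$ further operations, by the following implementation.

- We store $w_j$ and $t(y_j-w_j)$. Both are constant in step 1, so that step is implicit.
- The rates are kept in a binary tree of partial sums.
- Between two draws of $j$, the value $y_j$ is an explicit monotone function of $t$. The time of its next reset is kept in a heap.
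- A draw or a reset of $j$ takes $n_j$ evaluations and changes at most $2kn_j$ rates.
- Initialization and each doubling of $\hat t$ take $O(N)$ units.

## 3. Convergence Analysis

### 3.1. Non-adaptive Terminal

The first result does not use (A2).

**Theorem 3.1.** *Assume (A1) and (A3). Suppose that $0<r\le R$, $z\in[r,R]^{2d}$ and $\delta>0$ satisfy*
$$F^\sharp(z)-f^*\le\delta/64,\qquad\Gamma\ge\max\{\delta,\,F(R\mathbf 1)-f^*\}.$$
*Let $\mathcal L=1+2\log(R/r)+\log(\Gamma/\delta)$. With probability at least $1/2$, the stage records a point $x$ with $f(x)-f^*\le\delta/2$ within $O(C_0kpN\mathcal L)$ units of work.*

*Proof.* See Appendix C. ∎

As in [1], a fixed terminal trades bias for speed. Here the cost is proportional to $p\asymp\gamma^{-1/2}$.

### 3.2. Adaptive Terminal

For a terminal $c\ne x^*$, set
$$R=\frac{2\|\nabla f(c)\|}\mu,\qquad r=\frac R{4^{\nu+3}\kappa^2\sqrt d},\qquad\sigma=\frac1{1400\sqrt K}.\tag{3.1}$$
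Condition (A2) enters only through the next statement. It provides a point that is much better than $c$ and remains so under relative perturbations of size $\sigma$.

**Proposition 3.2.** *Let Assumption 2.1 hold, let $f(c)\le f(x^{(0)})$, and put $\delta=f(c)-f^*>0$. There is $z\in[r,R]^{2d}$ such that*
$$h(z')-f^*\le\delta/128\qquad\text{whenever }|z'-z|\le\sigma z .$$

*Proof.* See Appendix D. ∎

The following theorem is the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold. Run the adaptive terminal method with $R$ from (3.1),*
$$p=\lceil C_1k\sqrt K\,\Lambda\rceil,\qquad\Gamma=e^{C_1\Lambda}\mu R^2,$$
*and a budget of $C_2C_0k^2N\sqrt K\,\Lambda^2$ units per stage. Here $C_1,C_2$ are suitable constants that depend only on $\nu$. Stop if $\nabla f(c)=0$. Then the terminal after $s$ stages satisfies*
$$\mathbb E\,f(c^{(s)})-f^*\le(3/4)^s\big(f(x^{(0)})-f^*\big).$$
*In particular, expected relative accuracy $\varepsilon\in(0,1)$ is reached with*
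$$O\big(C_0k^2N\sqrt K\,\Lambda^2\log(2/\varepsilon)\big)$$
*evaluations of single terms, and $O(k\log2N)$ times as many further operations.*

*Proof.* See Appendix D. ∎

For polynomial terms, the fractional evaluations are elementary.

**Corollary 3.4.** *Let Assumption 2.1 hold, and let each $f_i$ be an explicitly given polynomial of degree at most $\nu+2$. Then expected relative accuracy $\varepsilon$ is reached in*
$$O\big(N\sqrt K\,\Lambda^3\log(2/\varepsilon)\big)$$
*arithmetic operations, with a constant that depends only on $k$ and $\nu$.*

*Proof.* See Appendix D. ∎

### 3.3. Integer-Order Version

For general terms, a fractional evaluation consists of integrals in up to $2k$ variables and may be expensive. The following deterministic stage avoids them, at the price of $K$ in place of $\sqrt K$.

Start from $w=\hat w=R\mathbf 1$, and let $w$ evolve by
$$\frac{d}{dt}\,\frac{n_j}{w_j}=g_j+\sigma|g_j|,\qquad g=\nabla h(\hat w).\tag{3.2}$$
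When $|\log(w_j/\hat w_j)|$ reaches $\sigma/4$, reset $\hat w_j=w_j$ and charge $n_j$ units. Simultaneous resets are handled one at a time. Stop when $g=0$ or the total charge exceeds $32N\sigma^{-2}\log(R/r)$. The next terminal is the best point $c+\hat w^+-\hat w^-$ encountered.

Between resets, each $1/w_j$ is affine in $t$. The evolution can therefore be simulated exactly with a heap of reset times.

**Theorem 3.5.** *Under Assumption 2.1, each such stage at least halves $f(c)-f^*$. Relative accuracy $\varepsilon$ is reached with*
$$O\big(NK\Lambda\log(2/\varepsilon)\big)$$
*evaluations of the value and ordinary gradient of a single term, and $O(k\log2N)$ times as many further operations.*

*Proof.* See Appendix E. ∎

We do not know whether ordinary gradients suffice for running time $\tilde O(N\sqrt K)$ with general terms and bounded $k$.

## 4. A Lower Bound without Sparsity

For a single dense term, the bounds above grow polynomially with $k=d$. One might hope that (A2) alone gives an iteration count polynomial in $K$ and $\log(\kappa d)$. It does not.

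A *line query* is a list of at most $d$ lines in $\mathbb R^d$. Its answer is the germ of $f$ at every point of those lines. One query determines all derivatives of $f$ at a point. It also determines the CFGD direction of [1] at that point for every order, smoothing parameter and terminal. A second query performs an exact line search.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every sufficiently large $n$, there is a distribution over $C^2$ functions on $\mathbb R^d$, $d=n^{28}$, that satisfy (A2) and (A3) with*
$$K\le C\log^2n,\qquad\kappa=n^6,\qquad\nu=0 .$$
*Every randomized algorithm that makes at most $n-1$ line queries returns, with probability at least $0.99$, a point $x$ with*
$$f(x)-f^*\ge\tfrac13\big(f(0)-f^*\big).$$

*Proof.* See Appendix F. ∎

Thus the number of iterations can be $\exp(\Omega(\sqrt K))$, and it can be a fixed power of $\kappa$. In particular, the number of evaluations per term in Theorem 3.5 must depend polynomially on $k$. The hard functions are dense, so the theorem makes no claim about CFGD on sparse problems.

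## Appendix A. Basic Calculations

**Lemma A.1.** *Let $T$ have density $\pi$ with $p\ge8$, and let $Z=\pm4k(|T-1|+T/p)$.*

1. *For $0\le a\le p/2$, $\ \mathbb ET^a=\dfrac{p(p+1)}{(p+a)(p+1-a)}\le2$.*
2. *The logarithm of the density of $\log T$ is $(p+1)$-Lipschitz. This also holds under the probability measure $T\,d\mathbb P$.*
3. *For $0<s\le1$, $\ \mathbb P(|Z|>s)\le3e^{-ps/(16k)}$.*
4. *The variable $U=p(T-1)$ has density at least $1/8$ on $[-1,1]$. For $0\le a\le p/2$, $\ \mathbb E|U|^a$ is bounded by a constant that depends only on $a$.*

*Proof.* Part 1 is an integration of powers.

The two densities in part 2 are proportional to $\min\{e^{ps},e^{-(p+1)s}\}$ and $\min\{e^{(p+1)s},e^{-ps}\}$.

For part 3, when $0\le v\le1$,
$$\mathbb P(|T-1|>v)\le(1-v)^p+(1+v)^{-p}\le2e^{-pv/2}.$$
The final bound is trivial for $v<0$. Since $|Z|\le4k(2|T-1|+1/p)$, we may apply it with $v=s/(8k)-1/(2p)$.

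For part 4, the density of $U$ is $\pi(1+u/p)/p$. On $[-1,1]$ it is at least
$$\tfrac12\min\{(1-1/p)^{p-1},(1+1/p)^{-p-2}\}\ge\tfrac18 .$$
For $u<0$ it is at most $e^{-|u|/2}$. For $u>0$ it is at most $(1+u/p)^{-p}\le(1+u/(a+2))^{-a-2}$. These bounds give the moments. ∎

## Appendix B. Proof of Theorem 2.3

**(a)** Fix a term $i$ and one of its variables $j$. Let $P_y$ be the law under $T_j\,d\mathbb P$ of $y\odot T$, restricted to the at most $2k$ variables of the term. By Lemma A.1(2),
$$\Big|\log\frac{dP_{y'}}{dP_y}\Big|\le2k(p+1)s\le\frac s{20\eta}\le\frac15 .$$
Hence $|dP_{y'}/dP_y-1|\le\beta:=s/(16\eta)\le1/4$.

Put $\phi=\partial_jh_i-\partial_jF_i(y)$. Then $\int\phi\,dP_y=0$ and $\int|\phi|\,dP_y=\Omega_{ij}(y)$. Therefore
$$|\partial_jF_i(y')-\partial_jF_i(y)|=\Big|\int\phi\,(dP_{y'}-dP_y)\Big|\le\beta\,\Omega_{ij}(y).$$
It follows that
$$\Omega_{ij}(y')\le\int|\phi|\,dP_{y'}+\beta\,\Omega_{ij}(y)\le(1+2\beta)\,\Omega_{ij}(y).$$
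Summing over $i$ proves (a).

**(b)** Let $z'_j=z_j(1+\eta\operatorname{sgn}g_j)$ and $a=3C_0\eta$. Then $|z'-z|\le z/p$, $2a\le1/p$ and $2C_0\eta z\le az'$. The left side of (b) is therefore at most
$$\sum_i\Big(F_i(y)+\langle\nabla F_i(y),z'-y\rangle+a\sum_j\Omega_{ij}(y)z'_j\Big).\tag{B.1}$$

Fix $i$. For each variable $j$ of the term, define
$$\varsigma_j=\operatorname{sgn}\big(\partial_jh_i(y\odot T)-\partial_jF_i(y)\big),\qquad
\xi_j=\varsigma_j-\mathbb E[T_j\varsigma_j],\qquad
\chi_j=T_j(1+a\xi_j)-1 .$$
We have $\mathbb E[T_j\xi_j]=0$ and $\mathbb E[T_j\xi_j\,\partial_jh_i(y\odot T)]=\Omega_{ij}(y)$. Moreover,
$$\mathbb E\chi_j=0,\qquad|\chi_j|\le|T_j-1|+T_j/p .$$

Let $\psi(u)=h_i(z'\odot(1+u))$. Bound $\psi(\chi)$ from below by the tangent plane of $h_i$ at $y\odot T$, and take expectations. This shows that the $i$th summand of (B.1) is at most $\mathbb E\psi(\chi)$.

It remains to replace $\chi$, which depends on the term, by $Z$. Let $k'\le2k$ be the number of variables of the term. By convexity,
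$$\psi(\chi)\le\frac1{k'}\sum_j\psi(k'\chi_je_j).$$
If $\phi$ is convex on $\mathbb R$, and $X$ is centered with an independent copy $X'$, then
$$\mathbb E\phi(X)\le\mathbb E\phi(X-X')\le\tfrac12\mathbb E[\phi(2X)+\phi(-2X)].$$
Also, $\phi(u)+\phi(-u)$ is nondecreasing in $|u|$. These two facts and Jensen's inequality give
$$\mathbb E\psi(k'\chi_je_j)\le\mathbb E\psi(Z_je_j)\le\mathbb E\psi(Z).$$
Hence (B.1) is at most $\mathbb E\,h(z'\odot(1+Z))\le F^\sharp(z)$. ∎

## Appendix C. Proof of Theorem 3.1

Write $Y=ty$, and define
$$\mathcal B(w)=\sum_jn_j\Big(\frac{z_j}{w_j}-1-\log\frac{z_j}{w_j}\Big),\qquad
\mathcal E=t\,(F(y)-f^*)+\mathcal B(w).$$
Both parts of $\mathcal E$ are nonnegative. Initially $\mathcal E\le N+2N\log(R/r)\le N\mathcal L$.

**Step 1: sizes of the moves.** At the start of an iteration, $0<w\le R\mathbf 1$, the vector $y$ is $\eta$-close to $\hat y$, and $\hat t\le t<2\hat t$. Thus $Y_j/3\le\hat t\hat y_j\le2Y_j$. By (2.1),
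$$\Delta\le\eta t,\qquad
a_j:=\frac{\Delta w_j}{Y_j}\le\frac{w_j}{\lambda_jY_j}\le2\eta,\qquad
\frac{G_jw_j}{\lambda_j}\le\frac{n_j}{10}.\tag{C.1}$$
Since $y'_j/y_j=(1+a_j)/(1+\Delta/t)$, the vector $y'$ is $3\eta$-close to $\hat y$. With $g=\nabla F(y')$, Theorem 2.3(a) gives
$$|g_j|\le G_j,\qquad\Omega_j(y')\le\tfrac32G_j,\qquad G_j\le|g_j|+2C_0\Omega_j(y').\tag{C.2}$$

Suppose $j$ is drawn, and put $q=w_j^{\rm new}/w_j-1$. By (C.1) and (C.2), update (2.2) changes $1/w_j$ by at most one fifth of its value. So $|q|\le1/4$. The relative change from $y'_j$ to $y_j^{\rm new}$ is at most $2\eta|q|$. All variables stay positive, and the refresh step restores the stated invariants.

**Step 2: the potential.** We have $t(y'-y)=\Delta(w-y')$. By convexity, the averaging step increases $\mathcal E$ by at most
$$\Delta\big(F(y')-f^*+\langle g,w-y'\rangle\big).\tag{C.3}$$

If $j$ is drawn, every point between $y'$ and $y^{\rm new}$ is $4\eta|q|$-close to $y'$. On this segment, Theorem 2.3(a) and (C.2) give $|\partial_jF-g_j|\le\frac38|q|G_j$. With (C.1), we obtain
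$$t'\big(F(y^{\rm new})-F(y')\big)\le\frac{g_j(w_j^{\rm new}-w_j)}{\lambda_j}+\frac3{80}n_jq^2.\tag{C.4}$$

Let $u=n_j/w_j^{\rm new}-n_j/w_j$, so that $w_j^{\rm new}u=-n_jq$. Then
$$\begin{aligned}
\mathcal B(w^{\rm new})-\mathcal B(w)
&=(z_j-w_j^{\rm new})\,u-n_j\big(q-\log(1+q)\big)\\
&\le(z_j-w_j^{\rm new})\frac{g_j+\eta G_j}{\lambda_j}-\frac13n_jq^2 .
\end{aligned}\tag{C.5}$$
Indeed, $u=(g_j+\eta G_j)/\lambda_j$ unless the cap in (2.2) is active. If it is active, then $u$ is larger than this value and $z_j-w_j^{\rm new}=z_j-R\le0$.

Add (C.4) and (C.5), and use $w_j^{\rm new}\ge\frac34w_j$. The coordinate update increases $\mathcal E$ by at most
$$\lambda_j^{-1}\big(g_j(z_j-w_j)+\eta G_jz_j-\tfrac34\eta G_jw_j\big).$$
Average this with the probabilities $\lambda_j\Delta$, and add (C.3). Theorem 2.3(b) applies by (C.2). Conditionally on the past,
$$\begin{aligned}
\mathbb E[\mathcal E^{\rm new}-\mathcal E]
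&\le\Delta\big(F(y')+\langle g,z-y'\rangle+\eta\langle G,z\rangle-f^*-\tfrac34\eta\langle G,w\rangle\big)\\
&\le\Delta\big(\delta/64-\tfrac34\eta\langle G,w\rangle\big).
\end{aligned}\tag{C.6}$$

Let $\bar t$ be the smallest number of the form $2^lt_0$ that is at least $64N\mathcal L/\delta$. Then $\bar t\le128N\mathcal L/\delta$ and $\log(\bar t/t_0)=O(\mathcal L)$.

Stop the process after the first iteration with $t\ge\bar t$, or after a fixed number $M$ of iterations if that comes first. The final clock is at most $2\bar t$. Below, an unindexed sum runs over the iterations performed. Summing (C.6) gives
$$\mathbb E\,\mathcal E_{\rm end}+\tfrac34\eta\,\mathbb E\sum\Delta\langle G,w\rangle
\le N\mathcal L+\frac{\bar t\delta}{32}\le\frac{3\bar t\delta}{64}\le6N\mathcal L.\tag{C.7}$$

**Step 3: total movement.** The averaging step multiplies $Y_j$ by $1+a_j$. The coordinate update multiplies it by $1+J_j$, where $|J_j|\le\eta/2$. Conditionally on the past,
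$$\mathbb E|J_j|\le\lambda_j\Delta\cdot\frac{w_j}{4\lambda_jY_j}=\frac{a_j}4 .$$
We have $\log(1+a_j)\ge0.9a_j$ and $|\log(1+J_j)|\le1.2|J_j|$. So the expected increase of $\log Y_j$ is at least $0.6a_j$, and its expected absolute change is at most $1.3a_j$.

The expected increase of $Y_j$ itself is at most $\frac54\Delta R$. Hence $\mathbb E\,Y_{j,\rm end}\le3R\bar t$. Since $Y_j=Rt_0$ initially, Jensen's inequality yields
$$\mathbb E\sum a_j\le\tfrac53\log(3\bar t/t_0)=O(\mathcal L).\tag{C.8}$$
The expected total variation of $\log y_j=\log Y_j-\log t$ is therefore $O(\mathcal L)$. Thus $\hat y_j$ is reset $O(\mathcal L/\eta)$ times in expectation.

**Step 4: work and accuracy.** By (2.1), (C.7) and (C.8), the expected number of evaluations caused by draws is
$$\mathbb E\sum\Delta\sum_jn_j\lambda_j
\le10\,\mathbb E\sum\Delta\langle G,w\rangle+\frac3\eta\sum_jn_j\,\mathbb E\sum a_j
=O(N\mathcal L/\eta).$$
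Resets cost $O(N\mathcal L/\eta)$ in expectation. The expected number of empty draws is $\mathbb E\sum\Delta/(\eta t)=O(\mathcal L/\eta)$. Initialization and doublings cost $O(N\mathcal L)$.

These bounds do not depend on $M$. Letting $M\to\infty$ shows that $\bar t$ is reached almost surely, with expected work $O(N\mathcal L/\eta)=O(C_0kpN\mathcal L)$.

At that moment a point $x$ is recorded, and $f(x)\le F(y)$. By (C.7) and Fatou's lemma, $\mathbb Ef(x)-f^*\le3\delta/64$. By Markov's inequality, the error exceeds $\delta/2$ with probability at most $3/32$. The work exceeds four times its mean with probability at most $1/4$. ∎

## Appendix D. Proofs of Proposition 3.2, Theorem 3.3 and Corollary 3.4

**Proof of Proposition 3.2.** The matrices $H$ that satisfy $D\preceq H\preceq KD$ for some diagonal $D\succeq0$ form a closed convex cone. For $v\in\mathbb R^d$, we have $g:=\nabla f(x^*+v)=Hv$, where $H=\int_0^1\nabla^2f(x^*+sv)\,ds$ is positive definite and lies in this cone. Its matrix $D$ satisfies $D^{-1}\preceq KH^{-1}$. By Cauchy–Schwarz,
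$$\sum_j|g_jv_j|\le(g^\top D^{-1}g)^{1/2}(v^\top Dv)^{1/2}\le\sqrt K\,\langle g,v\rangle.\tag{D.1}$$

Let $|\alpha_j|\le K^{-1/2}$ and $v_j(s)=e^{-(1+\alpha_j)s}v_j$. By (D.1), $f(x^*+v(s))$ is nonincreasing in $s$. Taking $s=1$ gives
$$f(x^*+\theta\odot v)\le f(x^*+v)\qquad\text{if }\ |e\theta_j-1|\le\frac1{2\sqrt K}\ \text{ for all }j.\tag{D.2}$$

Put $\ell=\|c-x^*\|$. Strong convexity and $f(c)\le f(x^{(0)})$ give $\ell\le\varrho$. Hence (A3) implies
$$2\ell\le R\le2^{\nu+1}\kappa\ell,\qquad\mu\ell^2/2\le\delta\le\mu R^2/8,\tag{D.3}$$
and
$$f(x)-f^*\le\kappa M^2(1+M)^\nu\delta\qquad\text{if }\|x-x^*\|\le M\ell.\tag{D.4}$$

Let $\vartheta=1/(256e)$ and $z^\pm=(1-\vartheta)(x^*-c)_\pm+r\mathbf 1$, where $(\cdot)_\pm$ are the positive and negative parts. Then $z\in[r,R]^{2d}$. If $|z'-z|\le\sigma z$, then
$$c+z'^+-z'^-=x^*+\tau\odot(c-x^*)+b,\qquad|\tau_j-\vartheta|\le\sigma,\quad|b_j|\le r .$$

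Since $\sigma\le\vartheta/(2\sqrt K)$, we may apply (D.2) with $v=(c-x^*)/128$ and $\theta=256\tau$. Together with convexity, this gives
$$f\big(x^*+2\tau\odot(c-x^*)\big)-f^*\le\delta/128 .$$
By (3.1) and (D.3), $\|2b\|\le2^{-\nu-4}\ell/\kappa$. So (D.4) gives $f(x^*+2b)-f^*\le\delta/128$. The point $c+z'^+-z'^-$ is the midpoint of these two points, and the claim follows by convexity. ∎

**Proof of Theorem 3.3.** The value at the terminal never increases, so Proposition 3.2 applies at every stage. We check the hypotheses of Theorem 3.1 for its $z$ and $\delta$.

Take $C_1$ large enough that $p\ge4\nu+8$ and $1/p\le\sigma/4$. Let $|z'-z|\le z/p$ and $z''=z'\odot(1+Z)$. On the event $\|Z\|_\infty\le\sigma/2$, we have $|z''-z|\le\sigma z$, so $h(z'')-f^*\le\delta/128$.

By Lemma A.1(3), the complementary event has probability at most $6d\,e^{-p\sigma/(32k)}$. For every $Z$, (D.3) shows that (D.4) applies to $c+z''^+-z''^-$ with $M=C\kappa\sqrt d\,(1+\|Z\|_\infty)$. Lemma A.1(1) gives $\mathbb E|Z_j|^{2\nu+4}\le Ck^{2\nu+4}$. Since $k\le d\le N$, Cauchy–Schwarz yields
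$$F^\sharp(z)-f^*\le\frac\delta{128}+e^{C\Lambda-p\sigma/(64k)}\,\delta .$$
For large $C_1$, this is at most $\delta/64$.

The same use of (D.4) and Lemma A.1(1) gives $F(R\mathbf 1)-f^*\le e^{C\Lambda}\delta$. By (D.3), the stated $\Gamma$ is admissible and $\Gamma/\delta\le e^{O(\Lambda)}$. Hence $\mathcal L=O(\Lambda)$.

By Theorem 3.1, each stage halves the error with conditional probability at least $1/2$ within the stated budget. It never increases the error. The expected error therefore contracts by $3/4$ per stage. ∎

**Proof of Corollary 3.4.** Put $U=p(T-\mathbf 1)$. Then $\partial_jh_i(y\odot T)$ is a polynomial of degree at most $\nu+1$ in at most $2k$ entries of $U$. Its coefficients can be computed in a number of operations that depends only on $k$ and $\nu$. By Lemma A.1(1), the same holds for $\partial_jF_i(y)$.

Consider the norm $\phi\mapsto\mathbb E[T_j|\phi(U)|]$ on this finite-dimensional space of polynomials. By Lemma A.1(4), it is at most a constant times the sum of the absolute coefficients. It is also at least a constant times the $L^1$ norm on the cube with sides $[-1,1]$. By equivalence of norms, it is comparable to the sum of the absolute coefficients, with constants that depend on $k,\nu$ and not on $p$.

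Apply this to $\phi=\partial_jh_i(y\odot T)-\partial_jF_i(y)$. A fixed multiple of its coefficient sum is a valid $\tilde\Omega_{ij}$, with $C_0=C_0(k,\nu)$. Theorem 3.3 now gives the result. ∎

## Appendix E. Proof of Theorem 3.5

Take $z$ and $\delta$ from Proposition 3.2, and let $\mathcal B$ be as in Appendix C. Put $z'=z\odot(1+\sigma\operatorname{sgn}g)$. At all times $|\hat w-w|\le\sigma w/2$. By (3.2) and convexity,
$$\begin{aligned}
\frac d{dt}\mathcal B(w)&=\langle g+\sigma|g|,\,z-w\rangle\\
&=\langle g,z'-\hat w\rangle+\langle g,\hat w-w\rangle-\sigma\langle|g|,w\rangle\\
&\le h(z')-h(\hat w)-\frac\sigma2\langle|g|,w\rangle .
\end{aligned}$$

Consider the evolution before the first time at which $h(\hat w)-f^*\le\delta/2$. During this period $h(z')\le h(\hat w)$. Since $\mathcal B\ge0$ and $\mathcal B(R\mathbf 1)\le2N\log(R/r)$,
$$\int\langle|g|,w\rangle\,dt\le\frac{4N}\sigma\log\frac Rr .$$

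By (3.2), $n_j|\frac d{dt}\log w_j|\le2|g_j|w_j$. Each reset of $j$ requires $\log w_j$ to move by $\sigma/4$. The total charge in this period, including the reset that ends it, is therefore at most $32N\sigma^{-2}\log(R/r)$.

If $g\ne0$, another reset occurs in finite time. If $g=0$, then $\hat w$ minimizes $h$. So the stage finds a point with error at most $\delta/2$ before it stops.

A reset of $j$ requires the values and gradients of $n_j$ terms and $O(kn_j)$ heap updates. The best point is recovered at the end by replaying the list of resets. Since $\sigma^{-2}=O(K)$ and $\log(R/r)=O(\Lambda)$, the cost bound follows. ∎

## Appendix F. Proof of Theorem 4.1

The notation in this appendix is independent of the previous ones, and all constants are absolute.

**Construction.** Let $b=n^{22}$, $\theta=1/\log n$ and $q=\lceil7\log_2n\rceil$. Choose disjoint sets $I_1,\dots,I_n\subset\{1,\dots,d\}$ of size $b$ uniformly at random. Define
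$$\psi(s)=\tfrac14(n^{-4}+s^2)^{(1+\theta)/2},\qquad\varphi(s)=\tfrac1q(2+s)_+^q,\qquad Q(x)=\frac{n^4\|x\|^2}d .$$
Put $\ell_0=-1$ and $\rho_0=\frac18+Q$. For $1\le i\le n$, put
$$\ell_i(x)=-\frac1b\sum_{j\in I_i}x_j-\frac i{8n},\qquad\rho_i(x)=\frac1b\sum_{j\in I_i}\psi(x_j).$$
The hard function is $f=\Psi+\Psi_0$, where
$$\Psi(x)=\min_{t\in\mathbb R}\Big\{t+\sum_{i=0}^n\rho_i\,\varphi\Big(\frac{\ell_i-t}{\rho_i}\Big)\Big\},\qquad
\Psi_0(x)=\frac1n\Big(Q(x)+\frac1d\sum_{j=1}^d\psi(x_j)\Big).$$

The minimizer $t=t(x)$ is the unique solution of $\sum_i\varphi'(s_i)=1$, where $s_i=(\ell_i-t)/\rho_i$. In particular, $s_i\le-1$ for every $i$. By the implicit function theorem, $t$ and $\Psi$ are $C^2$. Moreover,
$$\max_i(\ell_i+\rho_i)\le t\le\Psi\le\max_i(\ell_i+2\rho_i).\tag{F.1}$$

**Conditioning.** Let
$$D_0=\sum_i\big(\varphi(s_i)-s_i\varphi'(s_i)\big)\nabla^2\rho_i,\qquad D_1=\nabla^2\Psi_0 .$$
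Both matrices are diagonal. The coefficient of $\nabla^2\rho_i$ lies between $\varphi'(s_i)$ and $3\varphi'(s_i)$. Differentiating and eliminating $t$ gives
$$v^\top\nabla^2\Psi\,v=v^\top D_0v+\min_{\tau\in\mathbb R}\sum_i\frac{\varphi''(s_i)}{\rho_i}\big(\langle\nabla\ell_i-s_i\nabla\rho_i,v\rangle-\tau\big)^2.\tag{F.2}$$

With $\omega=n^{-4}+s^2$, direct calculation gives
$$\psi\psi''\ge\theta\omega^\theta/16,\qquad\psi'^2\le\omega^\theta/4,\qquad\omega^\theta\ge e^{-4},\qquad0<\psi''\le n^2 .$$
Thus $(1+2|\psi'|)^2\le C\psi\psi''/\theta$. Only indices with $-2<s_i\le-1$ contribute to (F.2). For these, Cauchy–Schwarz gives
$$\rho_i^{-1}\langle\nabla\ell_i-s_i\nabla\rho_i,v\rangle^2\le\frac C\theta\,v^\top\nabla^2\rho_i\,v .$$
For $i=0$, this follows from $\langle\nabla Q,v\rangle^2\le2Q\,v^\top\nabla^2Q\,v$.

Separating the cases $2+s\ge1/2$ and $2+s<1/2$ shows that $\varphi''\le2q\varphi'+4q\,2^{-q}$. Also, $\sum_i\nabla^2\rho_i\preceq n^7D_1\preceq2^qD_1$. Taking $\tau=0$ in (F.2) for the upper bound, we obtain
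$$D_0+D_1\preceq\nabla^2f\preceq(1+Cq/\theta)(D_0+D_1).$$
So (A2) holds with $K=O(\log^2n)$. The diagonal entries of $D_0+D_1$ lie between $2n^3/d$ and $Cn^8/d$. Hence (A3) holds with $\nu=0$ and $\kappa=n^6$ for large $n$.

**Values.** By (F.1), $f\ge-7/8$ everywhere and $f(0)\le o(1)$. At the indicator vector of $\bigcup_iI_i$, we have $Q=1/n$ and $f\le-1/2+o(1)$. Therefore
$$f^*\le-\tfrac12+o(1),\qquad f(0)-f^*\le1.\tag{F.3}$$

**Hidden terms.** Write $\|x\|_{I}=(b^{-1}\sum_{j\in I}|x_j|^{3/2})^{2/3}$. Say that $x$ *misses* $I$ if
$$\|x\|_I\le6\|x\|/\sqrt d=6\sqrt{Q(x)}/n^2 .$$
We have $4\psi(s)\le2n^{-2}+|s|+|s|^{3/2}$. So if $x$ misses $I_i$, then
$$\Big|\ell_i(x)+\frac i{8n}\Big|+2\rho_i(x)\le\beta(x):=\frac{C(1+Q(x))}{n^2}.$$

Suppose $x$ misses $I_m,\dots,I_n$. By (F.1),
$$t(x)\ge\max\Big\{-\frac m{8n}-\beta,\ Q-1\Big\}.\tag{F.4}$$
For $i>m$, we have $\ell_i+2\rho_i\le-(m+1)/(8n)+\beta$. For large $n$, this is strictly less than $t(x)$. To see this, use the first bound in (F.4) if $Q\le2$, and the second if $Q>2$.

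Hence the terms with $i>m$ vanish near $(x,t(x))$. Near $x$, the function $f$ then coincides with the function $f_{[m]}$ built from the terms $0,\dots,m$ alone.

If $x$ misses $I_n$, then (F.4) gives $f(x)\ge-1/8-o(1)$. By (F.3),
$$f(x)-f^*\ge\tfrac13\ge\tfrac13\big(f(0)-f^*\big).\tag{F.5}$$

**Queries.** Fix the internal randomness of the algorithm, and regard its output as an $n$th query. Consider an auxiliary run in which query $m$ is answered using $f_{[m]}$. In this run, query $m$ depends only on $I_1,\dots,I_{m-1}$. Given these sets, each $I_i$ with $i\ge m$ is a uniform $b$-subset of at least $d/2$ remaining indices.

Let $u$ be a fixed unit vector. The numbers $|u_j|^{3/2}$ lie in $[0,1]$ and sum to at most $d^{1/4}$. Their sum $X$ over $I_i$ therefore has mean at most $2bd^{-3/4}=2n$.

Hoeffding [17, Theorem 4] showed that a continuous convex function of a sample sum has no larger mean without replacement than with replacement. Thus $\mathbb Ee^X\le e^{2(e-1)n}$, and $\mathbb P(X>8n)\le e^{-4n}$. When $X\le8n$, we have $\|u\|_{I_i}\le4/\sqrt d$.

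Each queried line lies in the span of two orthonormal vectors. If both satisfy this bound, every point of the line misses $I_i$, because $4\sqrt2<6$. By a union bound, with probability at least $1-2dn^2e^{-4n}$, every point of query $m$ misses $I_m,\dots,I_n$, for every $m\le n$.

On this event, the auxiliary answers are the true ones, so the two runs coincide. The output misses $I_n$, and (F.5) completes the proof. ∎
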